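\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\htau}{\widehat{\tau}}

\title{Randomization Inference When N Equals One and Effects Persist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

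\begin{abstract}
In an N-of-1 experiment, a treatment given today can influence every later outcome. Liang and Recht modeled this interference by a convolution and studied a method-of-moments estimator. Their confidence intervals require a geometrically decaying impulse response and an estimand involving $K=O(\log T)$ lags, where $T$ is the length of the experiment. We construct a standard error that has no tuning parameter and never estimates the tail of the response, and we prove a Berry--Esseen bound for the studentized estimator that holds for every response and every error sequence. The bound attains the optimal order $T^{-1/2}$ in regular cases. For $K=o(T/\log T)$, the intervals have exact asymptotic coverage under a spectral condition that allows responses that are not even summable. When no single assignment dominates the interference, this condition is also necessary for the estimator to be asymptotically normal. When it fails, the studentized estimator still obeys a tail bound with the Gaussian exponent, which gives finite-sample intervals with no condition on the response or the errors. We also give conservative intervals for time-varying responses.
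\end{abstract}

\section{Introduction}

An N-of-1 trial randomizes the treatment of one individual over time. Its conclusions apply to that individual, but its observations are not separate experiments, because earlier treatments carry over into later outcomes. The experimenter seldom knows how long the carryover lasts.

Liang and Recht~\cite{LR} approached this problem through linear dynamical systems. Their outcome is the convolution of the treatment path with an unknown impulse response $g$, plus a fixed error sequence $e$. The error of their estimator is the sum of a quadratic form and a linear form in the assignments. Their main theorem gives a normal limit for the quadratic form in a circular version of the model, and a companion theorem treats the linear form separately. They pass to the causal model for responses of short support. They prove their variance estimator consistent when $g$ decays geometrically and the estimand involves on the order of $\log T$ lags.

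How much decay does inference really need? We show that estimating the variance needs nothing beyond what asymptotic normality already requires, and that somewhat wider intervals need no decay at all.

Our main result is Theorem~\ref{thm:main}. For every $g$ and $e$, it bounds the Kolmogorov distance between a studentized estimator and the standard normal law by
$$
C\Big(\rho+\frac{K\log^2T}{T}\Big),
$$
where $\rho$ is an explicit ratio of norms. For cumulative effects, under the condition on $e$ used in~\cite{LR}, we have $\rho=O(T^{-1/2})$ for every summable $g$. The theorem also gives exact asymptotic coverage for $K=o(T/\log T)$, under a condition that Theorem~\ref{thm:oracle} shows to be essentially necessary for asymptotic normality. Theorem~\ref{thm:tail} gives finite-sample intervals that are valid for all $g$ and $e$. Proposition~\ref{prop:tv} addresses variance estimation for time-varying responses, a question raised in~\cite{LR}.

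\subsection{Foundational Related Work}

The proofs draw on three bodies of work. We compare our results with the literature on time series experiments in Section~\ref{sec:comparison}, once the estimators have been defined.

\paragraph{Quadratic forms} Normal approximation of quadratic forms goes back at least to de Jong~\cite{dJ}, and spectral rates are due to G\"otze and Tikhomirov~\cite{GT}. Stein's method for Rademacher functionals was developed in~\cite{NPR,ERTZ}, and converse results appear in~\cite{BDMM}. Our Theorem~\ref{thm:oracle}, in which the variance is known, is an application of these established methods. The new work concerns an unknown variance.

\paragraph{Martingale representations} Rearranging a dependent sum into a martingale is an idea of Gordin~\cite{Gor}. Dempsey and Huch~\cite{DH} apply it to lagged causal effects. In econometrics, Xu~\cite{Xu} uses a martingale form of the score to construct standard errors for local projections. We use the same principle with a fixed, arbitrary error sequence and a number of lags that may be nearly proportional to $T$.

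\paragraph{Self-normalization} A Rademacher sum divided by the norm of its coefficients has sub-Gaussian tails~\cite{Efr}. If the coefficients may depend on earlier signs, the law of the iterated logarithm rules out such a uniform bound. General inequalities therefore involve a reference scale or a factor that grows with the horizon; see~\cite{dKL} and the recent discussion in~\cite{CQRZ}. In our model the coefficients are affine in the past. We exploit this with Kleitman's inequality~\cite{Kle} and the dissociated sets of inverse Littlewood--Offord theory~\cite{TV}.

\section{Persistent Interference: Estimands and Estimators}

Write $[T]=\{0,\ldots,T-1\}$ and assume $T\ge3$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. For matrices, $\langle M,N\rangle=\tr(M^\top N)$, with norm $\|\cdot\|_F$. The constants $c,C>0$, and those hidden in $\lesssim$, are universal. In limit statements, all parameters may depend on $T$.

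\subsection{The Convolution Model}

The assignments $\bx_t$, $t\in[T]$, are independent Bernoulli$(1/2)$ variables, and
\begin{equation}\label{eq:model}
\by_t=(\bx*g)_t+e_t=\sum_{s=0}^tg_{t-s}\bx_s+e_t ,
\end{equation}
where $g,e\in\R^T$ are fixed and unknown. With $\bz=2\bx-\mathbf1$ and $h=\mathbf1*g+2e$, we have $2\by=\bz*g+h$. The estimands are $\tau=\langle q,g\rangle$ for a known $q$. The choice $q=\mathbf1_{<K}$, with ones in the first $K$ entries, gives the cumulative effect over $K$ lags.

The estimator of~\cite{LR} is $T^{-1}\langle\bz*q,2\by\rangle$. It is unbiased for $\sum_t(1-t/T)q_tg_t$, and $T$ times its error has the form
\begin{equation}\label{eq:form}
\bS=\bz^\top H\bz-\tr H+L^\top\bz=\tfrac12\bz^\top A\bz+L^\top\bz .
\end{equation}
Here $A$ is $H+H^\top$ with its diagonal set to zero, $H=\mathcal T_q^\top\mathcal T_g$, $L=\mathcal T_q^\top h$, and $\mathcal T_v$ is the matrix of convolution with $v$. In the circular model, all convolutions are taken modulo $T$, and \eqref{eq:form} holds with circulant matrices. For any $H$ and $L$, orthogonality of monomials gives
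\begin{equation}\label{eq:var}
\sigma^2:=\var(\bS)=\tfrac12\|A\|_F^2+\|L\|^2\le2\|H\|_F^2+\|L\|^2 .
\end{equation}

\subsection{Estimation from Complete Windows}

Except in Section~\ref{sec:oracle}, let $q$ be supported on $[K]$ with $1\le K\le T/2$, and put $n=T-K+1$. Define $\bU\in\R^T$ and the estimator by
$$
\bU_t=1\{t<n\}\sum_{k\in[K]}2q_k\by_{t+k},\qquad \htau=\frac1n\,\bz^\top\bU .
$$
This is the estimator of~\cite{LR} without the last $K-1$ assignments, whose follow-up is incomplete. Dropping them makes it exactly unbiased for $\langle q,g\rangle$. We return to the original version at the end of Section~\ref{sec:student}.

Let $a_d=\sum_kq_kg_{k-d}$ for $d>-n$, with $g_k=0$ for $k<0$. Then $a_0=\tau$ and $a_d=0$ for $d\ge K$. Substituting the model,
\begin{equation}\label{eq:U}
\bU_t=1\{t<n\}\sum_{j\in[T]}a_{j-t}\bz_j+L_t,\qquad L_t=1\{t<n\}\sum_{k\in[K]}q_kh_{t+k}.
\end{equation}
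So $\bU_t$ depends on present and future assignments only through the $K$ numbers $a=(a_0,\ldots,a_{K-1})$, however long the response is.

For $d\in[K]$, let $J_d$ be the $T\times T$ matrix with ones at the positions $(t,t+d)$, $t\in[n]$, and zeros elsewhere. Put $N_0=J_0$ and $N_d=J_d-J_d^\top$ for $d\ge1$. The design determines two $T\times K$ matrices,
$$
\bZ=[J_0\bz,\ldots,J_{K-1}\bz],\qquad \bW=[N_0\bz,\ldots,N_{K-1}\bz].
$$

\begin{lemma}[Martingale Form]\label{lem:mart}
Let $\bD=\bU-\bW a$. Then
$$
\bS:=n(\htau-\tau)=\bz^\top\bD,\qquad \bD=B\bz+L,
$$
where $B$ is strictly lower triangular, with $B_{tj}=a_{j-t}1\{t<n\}+a_{t-j}1\{j<n\}$ for $j<t$.
\end{lemma}

\begin{proof}
Since $N_d$ is antisymmetric for $d\ge1$, we have $\bz^\top\bW a=na_0$. This gives the first identity. Subtracting $\sum_da_dJ_d\bz$ removes the terms with $j\ge t$ from~\eqref{eq:U}. Adding $\sum_{d\ge1}a_dJ_d^\top\bz$ supplies the second term of $B_{tj}$.
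\end{proof}

Thus $\bS$ has the form~\eqref{eq:form} with $A=B+B^\top$, and $\sigma^2=\|B\|_F^2+\|L\|^2=\E\|\bD\|^2$.

\subsection{A Residual Variance Estimator}

We estimate $a$ by regressing $\bU$ on $\bW$ with instruments $\bZ$, and take the norm of the residual:
$$
\widehat a=(\bZ^\top\bW)^{-1}\bZ^\top\bU,\qquad \hs=\|\bU-\bW\widehat a\| .
$$
The standard error of $\htau$ is $\hs/n$. Instruments are needed because $\bW$ contains past assignments, which are correlated with $\bD$.

Let $\Gamma=\|\bW(\bZ^\top\bW)^{-1}\|$. If $\bZ^\top\bW$ is singular, set $\hs=0$ and $\Gamma=\infty$. Otherwise the residual equals $\bD-\bW(\bZ^\top\bW)^{-1}\xi$, where $\xi=\bZ^\top\bD$. Hence
\begin{equation}\label{eq:resid}
\big|\hs-\|\bD\|\big|\le\Gamma\|\xi\|,\qquad \xi_d=\bz^\top J_d^\top(B\bz+L).
\end{equation}
The matrix $J_d^\top B$ is strictly lower triangular, so $\E\xi_d=0$. By~\eqref{eq:var}, $\E\xi_d^2\le2\sigma^2$. The error in $\hs$ is therefore controlled by $\sigma$ itself, and this is why no decay assumption will be needed.

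\subsection{Connection to Existing Approaches}\label{sec:comparison}

\paragraph{Time series experiments} The closest work after~\cite{LR} is that of Lin and Ding~\cite{LD}, who analyze least squares for bounded potential outcomes. Their central limit theorem requires either fixed $K$ with carryover of order $k^{-1-\delta}$ beyond lag $k$, or carryover of finite length $m$ with $m^4+K^4=o(T)$. It applies to contrasts whose $\ell_1$ and $\ell_2$ norms are comparable, which excludes cumulative effects over a growing window. Dempsey and Huch~\cite{DH} prove stable limit theorems for the estimators of Bojinov and Shephard~\cite{BS} and allow diverging lags. For summands of order $T^{-1/2}$, the moment condition in their Lemma~6 reads $K^6=o(T)$. Both papers permit nonlinear outcomes, which we do not. Within the convolution model, we obtain rates, arbitrary contrasts, non-summable responses, and $K=o(T/\log T)$.

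\paragraph{Finite carryover} Guo and Liang~\cite{GL} optimize the design for a response of fixed finite order. Liu and Zhong~\cite{LZ} develop randomization tests for switchback experiments with a finite carryover horizon. We keep the Bernoulli design and allow carryover across the whole experiment.

\paragraph{System identification} Campi, Ko and Weyer~\cite{CKW} use randomized inputs to construct finite-sample confidence regions for model coefficients in the presence of unmodeled dynamics. Our Theorem~\ref{thm:tail} is in the same spirit. It concerns the studentized estimator of a single effect, and it bounds the length of the interval by a multiple of the true standard deviation.

\section{Asymptotic Normality}

\subsection{Known Variance}\label{sec:oracle}

In this subsection $\bS$ is any variable of the form~\eqref{eq:form} with $\sigma>0$. This covers $\htau$, and it covers the linear and circular estimators of~\cite{LR} with arbitrary $q$. Define
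$$
\rho_0=\frac{\|A\|}{\sigma}+\frac{\|L\|_4^2}{\sigma^2}.
$$
Since $\|L\|_\infty^2\le\|L\|_4^2\le\sigma\|L\|_\infty$, we have $\rho_0\to0$ exactly when $\|A\|+\|L\|_\infty=o(\sigma)$.

\begin{theorem}[Known Variance]\label{thm:oracle}
We have $\sup_x|\Pb(\bS\le x\sigma)-\Phi(x)|\lesssim\rho_0$. Conversely, if $\bS/\sigma\Rightarrow\mathcal N(0,1)$ and
\begin{equation}\label{eq:negl}
\max_i\sum_jA_{ij}^2=o(\sigma^2),
\end{equation}
then $\rho_0\to0$.
\end{theorem}

The proof is in the appendix. In the circular model, all rows of $A$ have the same norm, so \eqref{eq:negl} is automatic. Writing $\widehat q,\widehat g$ for the discrete Fourier transforms, the circular estimator therefore satisfies $\bS/\sigma\Rightarrow\mathcal N(0,1)$ if and only if
$$
\max_\omega\big|\operatorname{Re}(\overline{\widehat q_\omega}\,\widehat g_\omega)-\langle q,g\rangle\big|+\|L\|_\infty=o(\sigma).
$$

This contains Theorem~1 of~\cite{LR}. Indeed, let $w=|g|\circledast|q|$, where $\circledast$ is circular convolution. Their assumption says that $\|w\circledast w\|^2=O(T^{-1-\epsilon}\|A\|_F^4)$. Cauchy--Schwarz gives $\|w\circledast w\|^2\ge(\|g\|_1\|q\|_1)^4/T$, while $\|A\|\le4\|g\|_1\|q\|_1$. Their assumption thus implies $\|A\|/\|A\|_F=O(T^{-\epsilon/4})$, and we may apply Theorem~\ref{thm:oracle} with $L=0$.

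\subsection{Estimated Variance}\label{sec:student}

We return to $\bS=n(\htau-\tau)$ in the causal model~\eqref{eq:model}. Let
$$
P=\sum_{d=1}^{K-1}p_dJ_d^\top,\qquad p_d=\frac1n\langle J_d^\top,B\rangle .
$$
This is the orthogonal projection of $B$ onto the span of $J_1^\top,\ldots,J_{K-1}^\top$. Define
$$
\rho=\frac{\|B\|+\|P\|}{\sigma}+\frac{\|L\|_4^2}{\sigma^2}.
$$
Summing over subdiagonals shows that $\|B\|$ and $\|P\|$ are at most $\sum_{d\ne0}|a_d|\le\|q\|_1\|g\|_1$. Consequently
\begin{equation}\label{eq:Lambda}
\rho_0/2\le\rho\le3\Lambda/\sigma,\qquad\text{where }\Lambda=\|q\|_1\big(\|g\|_1+2\|e\|_\infty\big).
\end{equation}

\begin{theorem}[Studentized Estimator]\label{thm:main}
Let $g,e\in\R^T$ be arbitrary, let $q$ be supported on $[K]$, and suppose $\sigma>0$.
\begin{enumerate}
\item[(i)] We have
$$
\sup_{x\in\R}\Big|\Pb\big(n(\htau-\tau)\le x\hs\big)-\Phi(x)\Big|\lesssim\rho+\frac{K\log^2T}{T}.
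$$
\item[(ii)] If $K=o(T/\log T)$ and $\rho_0\to0$, then $\hs/\sigma\to1$ in probability and $n(\htau-\tau)/\hs\Rightarrow\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:oracle}, under~\eqref{eq:negl} the hypothesis $\rho_0\to0$ is equivalent to $\bS/\sigma\Rightarrow\mathcal N(0,1)$. In this sense, estimating the variance places no further condition on $g$ or $e$.

The proof uses three lemmas, which are proved in the appendix. The first concerns the design alone.

\begin{lemma}[Design Matrices]\label{lem:design}
Let $K\le cT/\log T$ and $\bE=\bZ^\top\bW-nI$. With probability at least $1-1/T$, we have $\|\bE\|\le n/2$ and $\|\bW\|\lesssim\sqrt T$, and hence $\Gamma\lesssim T^{-1/2}$.
\end{lemma}

The second says that $\hs^2$ is nearly a quadratic polynomial in the assignments.

\begin{lemma}[Variance Expansion]\label{lem:expand}
Let $K\le cT/\log T$. With probability at least $1-4/T$,
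$$
\big|\hs^2-\|\bD\|^2-2\bz^\top P\bD\big|\lesssim\sigma^2\,\frac{K\log^2T}{T}.
$$
\end{lemma}

The third is a case of the classical Riesz--Matsaev bound for triangular truncation.

\begin{lemma}\label{lem:tri}
If $B$ is strictly lower triangular and $A=B+B^\top$, then $\|B\|^2\le4\|A\|\,\|A\|_F$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale $q$ so that $\sigma=1$. Then $\|B\|_F\le1$ and $\|L\|\le1$.

(i) Put $\delta=\rho+K\log^2T/T$. We may assume that $\delta$ is below a small universal constant, so that Lemma~\ref{lem:expand} applies. Let
$$
\Delta=\|\bD\|^2-1+2\bz^\top P\bD .
$$
Since $\tr(PB)=0$, the variable $\Delta$ has the form~\eqref{eq:form} with $H'=B^\top B+2PB$ and $L'=2B^\top L+2PL$. These satisfy
\begin{equation}\label{eq:primes}
\|H'\|_F+\|L'\|\lesssim\rho,\qquad\|H'\|\lesssim\rho^2 .
\end{equation}
By~\eqref{eq:var}, $\E\Delta^2\lesssim\rho^2$, so $\Pb(\Delta^2>\rho)\lesssim\rho$. Combine this with Lemma~\ref{lem:expand} and expand the square root. Outside an event of probability at most $C\delta$,
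\begin{equation}\label{eq:root}
|\hs-1-\Delta/2|\le C\delta\qquad\text{and}\qquad\hs\ge1/2 .
\end{equation}

If $|x|>\rho^{-1/2}$, Chebyshev's inequality gives $\Pb(|\bS|\ge|x|\hs)\le4\rho+C\delta$. Also $\Phi(-|x|)\le\rho$, so the claim holds for such $x$.

Now let $|x|\le\rho^{-1/2}$ and set $\bF=\bS-x\Delta/2$. This is again of the form~\eqref{eq:form}. Its standard deviation $s$ satisfies $|s-1|\lesssim|x|\rho\le\sqrt\rho$. Deleting the diagonal of a matrix at most doubles its operator norm. So by~\eqref{eq:primes}, the symmetric matrix of $\bF$ has norm at most $2\rho+C|x|\rho^2\lesssim\rho$. Its linear part satisfies
$$
\|L-xL'/2\|_4^2\lesssim\rho+x^2\rho^2\lesssim\rho .
$$
Theorem~\ref{thm:oracle} gives $\sup_u|\Pb(\bF\le u)-\Phi(u/s)|\lesssim\rho$. By~\eqref{eq:root},
$$
\Phi\Big(\frac{x-C|x|\delta}{s}\Big)-C\delta\le\Pb(\bS\le x\hs)\le\Phi\Big(\frac{x+C|x|\delta}{s}\Big)+C\delta .
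$$
Both arguments of $\Phi$ have the form $x(1+u)$, where $|u|\lesssim\delta+|x|\rho$ and thus $|u|\le1/2$. Finally,
$$
|\Phi(x(1+u))-\Phi(x)|\le|xu|e^{-x^2/8}\lesssim\delta .
$$

(ii) Lemma~\ref{lem:tri} gives $\|B\|\to0$. We have $\E\|\bD\|^2=1$ and, by~\eqref{eq:var},
$$
\var(\|\bD\|^2)\le2\|B^\top B\|_F^2+4\|B^\top L\|^2\le4\|B\|^2\to0 .
$$
Since $\E\|\xi\|^2\le2K$, Lemma~\ref{lem:design} and~\eqref{eq:resid} give $\hs-\|\bD\|=O_P(\sqrt{K/T})$. Hence $\hs\to1$ in probability. Theorem~\ref{thm:oracle} and Slutsky's lemma complete the proof.
\end{proof}

The same $\hs$ can be used with the original estimator of~\cite{LR}. Its error, multiplied by $T$, differs from $n(\htau-\tau)$ by a form~\eqref{eq:form} in which $H$ and $L$ have at most $K-1$ nonzero rows, each of norm at most $\Lambda$. The difference has variance at most $3K\Lambda^2$. So (ii) also holds for that estimator and its estimand, with standard error $\hs/T$, provided $\sqrt K\Lambda=o(\sigma)$.

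\section{Inference: Confidence Intervals}

Under the hypotheses of Theorem~\ref{thm:main}(ii), the interval
\begin{equation}\label{eq:wald}
\htau\pm\Phi^{-1}(1-\alpha/2)\,\hs/n
\end{equation}
has coverage tending to $1-\alpha$. We now show that widening it protects against a failure of normality, or against a failure of time invariance.

\subsection{Arbitrary Responses and Errors}

Let $\psi(x)=35x^5e^{-x^2/2}$, and let $u_T\lesssim\sqrt{\log T}$ be the largest solution of $\psi(u)=T^{-2}$. The number $\varepsilon=\Gamma\sqrt K\,u_T$ can be computed from the assignments. Define
$$
\mathcal I(x)=\Big[\htau-\frac{x\hs}{n(1-\varepsilon)},\ \htau+\frac{x\hs}{n(1-\varepsilon)}\Big]\quad\text{if }\varepsilon<1,\qquad\mathcal I(x)=\R\quad\text{otherwise}.
$$

\begin{theorem}[Finite-Sample Coverage]\label{thm:tail}
For all $g,e\in\R^T$, all $q$ supported on $[K]$, and all $x\ge1$,
$$
\Pb\big(\tau\notin\mathcal I(x)\big)\le\psi(x)+1/T .
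$$
If $K\le cT/\log T$, then $\varepsilon\lesssim\sqrt{K\log T/T}$ with probability at least $1-1/T$. In that case, for each $\eta\in(0,1)$, the half-length of $\mathcal I(x)$ is at most $3x\eta^{-1/2}\sigma/n$ with probability at least $1-\eta-2/T$.
\end{theorem}

For example, $\psi(5.5)<0.048$. As $\alpha\to0$, the ratio of the largest solution of $\psi(x)=\alpha$ to $\Phi^{-1}(1-\alpha/2)$ tends to one. The exponent $x^2/2$ cannot be improved, by Theorem~\ref{thm:main}.

The proof rests on the fact that the norm of a Rademacher sum occupies only a few scales. These scales may be far apart, and the norm need not concentrate. The following lemma is proved in the appendix.

\begin{lemma}[Few Scales]\label{lem:scales}
Let $\bX=v+\sum_j\bz_jb_j$ for finitely many vectors $v,b_j$ in a Euclidean space. For each integer $m\ge1$, there are at most $21m^2$ deterministic intervals of the form $[r,2r]$, $r>0$, whose union with $\{0\}$ contains $\|\bX\|$ with probability at least $1-2^{1-m}$.
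\end{lemma}

\begin{lemma}\label{lem:self}
For every strictly lower triangular $B$, every vector $L$, and every $x\ge1$,
$$
\Pb\big(|\bz^\top(B\bz+L)|>x\|B\bz+L\|\big)\le\psi(x).
$$
\end{lemma}

\begin{proof}
Since $\psi\ge1$ on $[1,4]$, assume $x\ge4$. Write $\bD=B\bz+L$, $\bS=\bz^\top\bD$ and $w=\|\bD\|$. Each $\bD_t$ depends only on earlier signs, and $\cosh u\le e^{u^2/2}$. Successive conditioning gives
$$
\E\exp(\lambda\bS-\lambda^2w^2/2)\le1\qquad\text{for all }\lambda\in\R .
$$
Fix $r>0$, and cover $[x/(2r),x/r]$ by $\lceil x/2\rceil$ consecutive intervals of length $1/r$, starting at $x/(2r)$. If $w\in[r,2r]$, one of their midpoints $\lambda$ satisfies $|\lambda w-x|\le1$. If also $\bS>xw$, then
$$
\lambda\bS-\lambda^2w^2/2\ge x^2/2-(x-\lambda w)^2/2\ge(x^2-1)/2 .
$$
Markov's inequality, applied to both signs of $\bS$, yields
$$
\Pb\big(|\bS|>xw,\ w\in[r,2r]\big)\le2\lceil x/2\rceil e^{(1-x^2)/2}.
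$$
Apply Lemma~\ref{lem:scales} with $m=\lceil x^2/(2\log2)\rceil\le0.8x^2$. The event $|\bS|>xw$ cannot occur when $w=0$, and $\lceil x/2\rceil\le3x/4$. Its probability is therefore at most
$$
\big(2+21\cdot0.64\cdot1.5\,e^{1/2}x^5\big)e^{-x^2/2}\le\psi(x).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Apply Lemma~\ref{lem:self} to $J_d^\top B$ and $J_d^\top L$. Since $\|J_d^\top\bD\|\le\|\bD\|$, we get $\Pb(|\xi_d|>u_T\|\bD\|)\le T^{-2}$. So with probability at least $1-1/T$, we have $\|\xi\|\le\sqrt K\,u_T\|\bD\|$. On this event, if $\varepsilon<1$, then~\eqref{eq:resid} gives
$$
(1-\varepsilon)\|\bD\|\le\hs\le(1+\varepsilon)\|\bD\| .
$$
Then $\tau\notin\mathcal I(x)$ forces $|\bS|>x\|\bD\|$, which has probability at most $\psi(x)$.

The bound on $\varepsilon$ follows from Lemma~\ref{lem:design}. For small $c$ it gives $\varepsilon\le1/2$, so the half-length is at most $3x\|\bD\|/n$. Markov's inequality and $\E\|\bD\|^2=\sigma^2$ finish the proof.
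\end{proof}

\subsection{Time-Varying Responses}

Suppose now that $\by=G\bx+e$ for an arbitrary lower triangular matrix $G$. Compute $\htau$ and $\hs$ as before. The estimand is the time average
$$
\bar\tau=\frac1n\sum_{t\in[n]}\sum_{k\in[K]}q_kG_{t+k,t}.
$$
Write $\bU=H\bz+L$ with $H$ and $L$ deterministic, and set
$$
a_d=\frac1n\langle J_d,H\rangle,\qquad\widetilde H=H-\sum_{d\in[K]}a_dN_d,\qquad v^2=\|\widetilde H\|_F^2+\|L\|^2 .
$$
In the time-invariant model, $\widetilde H=B$ and $v=\sigma$.

\begin{proposition}[Time-Varying Responses]\label{prop:tv}
Suppose $v>0$, $\|\widetilde H\|+\|L\|_\infty=o(v)$, and $K=o(T/\log T)$. Then the interval $\htau\pm\sqrt2\,\Phi^{-1}(1-\alpha/2)\hs/n$ covers $\bar\tau$ with probability at least $1-\alpha-o(1)$.
\end{proposition}

\begin{proof}
We have $a_0=\bar\tau$. Since $\langle J_d,N_{d'}\rangle=n1\{d=d'\}$, we have $\langle J_d,\widetilde H\rangle=0$ for $d\in[K]$. Also $\tr\widetilde H=\langle J_0,\widetilde H\rangle=0$. Put $\bD=\bU-\bW a=\widetilde H\bz+L$. Then $\bS=n(\htau-\bar\tau)=\bz^\top\bD$ has the form~\eqref{eq:form}, with variance $\sigma^2\le2v^2$.

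Each coordinate of $\bZ^\top\bD$ has mean zero and variance at most $2v^2$. Moreover $\E\|\bD\|^2=v^2$ and $\var(\|\bD\|^2)\le4\|\widetilde H\|^2v^2$. As in the proof of Theorem~\ref{thm:main}(ii), $\hs/v\to1$ in probability.

Every subsequence has a further subsequence along which $\sigma/v\to s\in[0,\sqrt2]$. Along it, $\bS/v\Rightarrow\mathcal N(0,s^2)$, by Theorem~\ref{thm:oracle} if $s>0$ and by Chebyshev's inequality if $s=0$. The claim follows.
\end{proof}

\section{Examples}

In this section, $g$ and $e$ are the first $T$ terms of fixed sequences with $\sup_t|e_t|\le M$. Constants may depend on these sequences.

\paragraph{Cumulative effects} Let $g$ be absolutely summable with sum $\gamma$, and let $q=\mathbf1_{<K}$. Then $\Lambda=O(K)$. Suppose first that $|\gamma|>2M$, which is the condition used for the linear term in~\cite{LR}. For large $t$, the numbers $h_t$ have constant sign and are bounded away from zero. Hence $\sigma\asymp K\sqrt T$, and Theorem~\ref{thm:main} with~\eqref{eq:Lambda} gives the rate
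$$
O\big(T^{-1/2}+K\log^2T/T\big).
$$
This is $O(T^{-1/2})$ for all $K\le\sqrt T/\log^2T$. The order $T^{-1/2}$ cannot be improved. For $K=1$, $g=(1,0,0,\ldots)$ and $e=0$, we have $\bS=\sum_t\bz_t$ and $\hs^2=T-\bS^2/T$. When $T$ is even, the studentized estimator has an atom of order $T^{-1/2}$ at zero.

Suppose next only that $\gamma\ne0$ and $K\to\infty$. Uniformly over $K/4\le d\le K/2$, we have $a_d\to\gamma$ and $a_{-d}\to0$. So $\sigma^2\ge\|B\|_F^2$ is at least of order $KT$, and $\rho=O(\sqrt{K/T})$. The interval~\eqref{eq:wald} is then asymptotically exact for every bounded $e$, provided $K=o(T/\log T)$.

\paragraph{The average treatment effect} The contrast between always treating and never treating is $\tau_{\mathrm{ATE}}=\sum_{t\in[T]}(1-t/T)g_t$. Suppose $g_t=O(t^{-\beta})$ with $\beta>1$, and $|\gamma|>2M$. Then $\tau_{\mathrm{ATE}}$ differs from the cumulative effect over $K$ lags by $O(K^{1-\beta}+K/T)$, while $\sigma/n\asymp K/\sqrt T$. Take $K\asymp T^\kappa$ with $1/(2\beta)<\kappa<1/2$. The interval~\eqref{eq:wald} then has vanishing length and covers $\tau_{\mathrm{ATE}}$ with probability tending to $1-\alpha$.

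\paragraph{Long memory} Let $q$ be fixed, let $g$ be square summable, and suppose $\liminf\sigma^2/T>0$. Square summability gives $\sum_{t<T}|g_t|=o(\sqrt T)$. Thus $\rho\to0$ by~\eqref{eq:Lambda}, and \eqref{eq:wald} is asymptotically exact. The outcomes need not be bounded.

\paragraph{No decay} Let $K=1$, $q_0=1$, $g_t=(-1)^t$ and $e=0$. Then
$$
\bS=\tfrac12\Big(\sum_t(-1)^t\bz_t\Big)^2-\tfrac T2+O_P(\sqrt T).
$$
So $\Pb(\bS\le0)\to\Pb(\chi_1^2\le1)\approx0.68$, and no positive standard error can produce a standard normal limit. Theorem~\ref{thm:tail} still applies.

\section{Discussion and Future Work}

In a causal linear system, the martingale form of the estimator involves only $K$ unknown coefficients. The rest of the response enters through quantities that are observed. For this reason, the length of the carryover does not limit variance estimation.

Several questions remain. We do not know whether the term $K\log^2T/T$ in Theorem~\ref{thm:main} or the factor $x^5$ in Theorem~\ref{thm:tail} has the best order. The standard error uses causality, so it does not apply to the circular model with an unrestricted response. It would also be useful to treat the Markov designs of~\cite{GL}, and to find a version of Lemma~\ref{lem:scales} for polynomials of higher degree, which would be a first step toward nonlinear responses.

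\appendix
\section{Technical Proofs}

We use the Hanson--Wright inequality~\cite{RV} in the following form. For every matrix $M$ and every $\ell>0$, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:HW}
|\bz^\top M\bz-\tr M|\lesssim\|M\|_F\sqrt\ell+\|M\|\ell .
\end{equation}
Together with Hoeffding's inequality, it shows that a variable of the form~\eqref{eq:form} satisfies $|\bS|\lesssim\sigma\log T$ with probability at least $1-T^{-2}$.

\subsection{Proof of Theorem~\ref{thm:oracle}}

Normalize $\sigma=1$, so that $\|A\|_F^2\le2$ and $\|L\|\le1$.

\paragraph{The bound} We use Stein's method with the monotonicity argument of Shao and Zhang~\cite{SZ}; see also~\cite{ERTZ}. Put
$$
\alpha_i=(A\bz)_i+L_i,\qquad\beta_i=\tfrac12(A\bz)_i+L_i .
$$
Neither depends on $\bz_i$. We have $\bS=\sum_i\bz_i\beta_i$, and flipping $\bz_i$ changes $\bS$ to $\bS^{(i)}=\bS-2\bz_i\alpha_i$.

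Let $f$ be the bounded solution of $f'(w)=wf(w)+1\{w\le x\}-\Phi(x)$. By~\cite[Lemma~2.3]{CGS}, $|f'|\le1$, and $wf(w)$ is increasing with $|wf(w)|\le1$. Flipping $\bz_i$ preserves the law of $\bz$, so
$$
\E[\bS f(\bS)]=\frac12\sum_i\E\big[\beta_i\bz_i(f(\bS)-f(\bS^{(i)}))\big]=\sum_i\E\Big[\alpha_i\beta_i\int_0^1f'(\bS-2t\bz_i\alpha_i)\,dt\Big].
$$
Let $\varphi(w)=wf(w)+1\{w>x\}$, so that $|\varphi|\le2$. Up to a constant, $f'$ is the difference of the two nondecreasing functions whose sum is $\varphi$. Hence, for $t\in[0,1]$,
$$
|f'(\bS)-f'(\bS-2t\bz_i\alpha_i)|\le\bz_i\operatorname{sign}(\alpha_i)\big(\varphi(\bS)-\varphi(\bS^{(i)})\big).
$$
Set $u_i=\alpha_i|\beta_i|$. Another flip gives $\E[u_i\bz_i(\varphi(\bS)-\varphi(\bS^{(i)}))]=2\E[u_i\bz_i\varphi(\bS)]$. Therefore
\begin{equation}\label{eq:stein}
|\Pb(\bS\le x)-\Phi(x)|\le\E\Big|1-\sum_i\alpha_i\beta_i\Big|+4\,\E\Big|\sum_i\bz_iu_i\Big| .
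\end{equation}

The sum $\sum_i\alpha_i\beta_i=\frac12\|A\bz\|^2+\frac32L^\top A\bz+\|L\|^2$ has mean one. By~\eqref{eq:var}, its variance is at most $\frac12\|A^2\|_F^2+\frac94\|AL\|^2\lesssim\|A\|^2$.

For the second term, let $\partial_ju$ be half the difference between the values of $u$ at $\bz_j=1$ and $\bz_j=-1$. For $i\ne j$, we have $\E[\bz_i\bz_ju_iu_j]=\E[\partial_ju_i\,\partial_iu_j]$. Thus
$$
\E\Big(\sum_i\bz_iu_i\Big)^2\le\sum_i\E u_i^2+\sum_{i\ne j}\E(\partial_ju_i)^2 .
$$
Let $w_i=\sum_jA_{ij}^2+L_i^2$. Both $\E\alpha_i^4$ and $\E\beta_i^4$ are at most $3w_i^2$, so $\E u_i^2\le3w_i^2$. Also $|\partial_ju_i|\le|A_{ij}|(|\beta_i|+|\alpha_i^{(j)}|/2)$, where $\alpha_i^{(j)}$ is $\alpha_i$ with $\bz_j$ flipped. This gives $\E(\partial_ju_i)^2\le\frac94A_{ij}^2w_i$. The last display is therefore at most
$$
6\sum_iw_i^2\le12\|A\|^2\|A\|_F^2+12\|L\|_4^4\lesssim\rho_0^2 .
$$
Substituting in~\eqref{eq:stein} proves the bound.

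\paragraph{The converse} Suppose that, along a subsequence, some $|L_i|$ with $i=i(T)$ stays bounded away from zero. Write $\bS=L_i\bz_i+\bS'+\bz_i(A\bz)_i$, where $\bS'$ is independent of $\bz_i$. The last term tends to zero in mean square by~\eqref{eq:negl}. So the characteristic function of $\bS$ tends to zero along the bounded sequence of points $\pi/(2L_i)$. This contradicts its locally uniform convergence to $e^{-t^2/2}$. Hence $\|L\|_\infty\to0$, and $\max_iw_i\to0$.

The numbers $w_i$ are the influences of the multilinear polynomial $\frac12\bz^\top A\bz+L^\top\bz$. The invariance principle~\cite[Theorem~2.1]{MOO} states that, for multilinear polynomials of bounded degree, unit variance and vanishing maximal influence, the Kolmogorov distance between the laws under Rademacher and standard Gaussian inputs tends to zero. So the Gaussian version of $\bS$ also converges to $\mathcal N(0,1)$.

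Let $\lambda_k$ be the eigenvalues of $A$. Since $\tr A=0$, this Gaussian version can be written as $\sum_k\{\lambda_k(\zeta_k^2-1)/2+b_k\zeta_k\}$ with independent standard normal $\zeta_k$. Its moments of each order are bounded, by hypercontractivity, so its fourth cumulant tends to zero. That cumulant equals $\sum_k(3\lambda_k^4+12\lambda_k^2b_k^2)\ge3\|A\|^4$. Hence $\rho_0\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

For an integer interval $Q\subseteq[T]$, let $\bX^Q$ have rows indexed by $t\in\mathbb Z$, columns indexed by $|d|<K$, and entries $\bz_{t+d}1\{t+d\in Q\}$. The matrix $(\bX^Q)^\top\bX^Q-|Q|I$ is symmetric and Toeplitz. Its norm is at most the supremum norm of its symbol,
$$
f(\omega)=\sum_{\substack{i,j\in Q\\0<|i-j|\le2K-2}}\bz_i\bz_j\cos((i-j)\omega).
$$
For fixed $\omega$, this is a quadratic form whose matrix has zero trace, squared Frobenius norm at most $4KT$, and operator norm at most $4K$. By Bernstein's inequality $\|f'\|_\infty\le2K\|f\|_\infty$, the supremum of $|f|$ is at most twice its maximum over $16K$ equally spaced points. Apply~\eqref{eq:HW} at these points with $\ell=C\log T$. With probability at least $1-1/(4T)$,
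\begin{equation}\label{eq:gram}
\big\|(\bX^Q)^\top\bX^Q-|Q|I\big\|\lesssim\sqrt{KT\log T}.
\end{equation}
Assume~\eqref{eq:gram} for the four intervals $[T]$, $[n]$, $Q_1=[K]$ and $Q_2=[T]\setminus[T-2K]$.

Let $\bX_0$ consist of the rows $t\in[n]$ of $\bX^{[T]}$. The rows $t<0$ of $\bX^{[T]}$ agree with those of $\bX^{Q_1}$, and the rows $t\ge n$ agree with those of $\bX^{Q_2}$. Removing them gives
$$
\|\bX_0^\top\bX_0-nI\|\lesssim\sqrt{KT\log T}.
$$
The matrix $\bZ$ vanishes outside the rows in $[n]$. On those rows, $\bZ=\bX_0\Pi_1$ and $\bW=\bX_0(\Pi_1-\Pi_2)$. Here $\Pi_1$ sends basis vector $d\in[K]$ to basis vector $d$, while $\Pi_2$ sends it to basis vector $-d$ if $d\ge1$ and to zero if $d=0$. Since $\Pi_1^\top\Pi_1=I$ and $\Pi_1^\top\Pi_2=0$,
$$
\bE=\Pi_1^\top(\bX_0^\top\bX_0-nI)(\Pi_1-\Pi_2).
$$
Thus $\|\bE\|\lesssim\sqrt{KT\log T}$, which gives $\|\bE\|\le n/2$ for small $c$. Finally, $J_d^\top\bz$ is column $-d$ of $\bX^{[n]}$, restricted to the rows in $[T]$. Hence $\|\bW\|\le\|\bX_0\|+\|\bX^{[n]}\|\lesssim\sqrt T$. \qed

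\subsection{Proof of Lemma~\ref{lem:expand}}

Let $p=(0,p_1,\ldots,p_{K-1})$, so that $\bZ p=P^\top\bz$, and let $\zeta=\bW^\top\bD$. Then
$$
\zeta_d=\bz^\top N_d^\top(B\bz+L),\qquad(\bE^\top p)_d=\bz^\top N_d^\top P^\top\bz-np_d .
$$
We have $\langle N_d,B\rangle=-np_d$ and $\langle N_d,P^\top\rangle=np_d$. So all coordinates of $\xi$, $\zeta+np$ and $\bE^\top p$ are centered and have the form~\eqref{eq:form}. Since $\|N_d\|\le2$ and $\|P\|_F\le\|B\|_F\le\sigma$, their variances are at most $8\sigma^2$. With probability at least $1-3/T$,
$$
\|\xi\|+\|\zeta+np\|+\|\bE^\top p\|\lesssim\lambda:=\sigma\sqrt K\log T .
$$
Intersect this event with that of Lemma~\ref{lem:design}. Then $\theta=\widehat a-a=(nI+\bE)^{-1}\xi$ satisfies $\|\theta\|\lesssim\lambda/T$ and $n\theta=\xi-\bE\theta$. Therefore
\begin{align*}
\hs^2&=\|\bD\|^2-2\zeta^\top\theta+\|\bW\theta\|^2\\
&=\|\bD\|^2+2p^\top\xi-2(\bE^\top p)^\top\theta-2(\zeta+np)^\top\theta+\|\bW\theta\|^2 .
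\end{align*}
Here $p^\top\xi=\bz^\top P\bD$, and each of the last three terms is at most $C\lambda^2/T$ in absolute value. \qed

\subsection{Proof of Lemma~\ref{lem:tri}}

Let $N=B-B^\top$, and let $\|\cdot\|_{S_4}$ be the Schatten $4$-norm. Since $A+N=2B$ is nilpotent, $\tr(A+N)^4=0$. The terms with an odd number of factors $N$ have zero trace, by transposition. H\"older's inequality gives
$$
\|N\|_{S_4}^4=\tr N^4=-\tr A^4-4\tr(A^2N^2)-2\tr(ANAN)\le6\|A\|_{S_4}^2\|N\|_{S_4}^2 .
$$
Hence $\|B\|\le\frac12(1+\sqrt6)\|A\|_{S_4}\le2(\|A\|\,\|A\|_F)^{1/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:scales}}

Kleitman's theorem~\cite{Kle} states that if $N$ vectors have norms greater than $r\ge0$, then their randomly signed sum lies in any given closed ball of radius $r$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. This is at most $(N+1)^{-1/2}$.

Put $\eta=2^{-m}$, and let $r\ge0$ be the smallest number with $\Pb(\|\bX\|\le r)>\eta$. Then $\Pb(\|\bX\|<r)\le\eta$. Call $b_j$ \emph{large} if $\|b_j\|>r$, and \emph{small} otherwise.

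\paragraph{Step 1: few generators} Choose a maximal index set $Q$, possibly empty, such that $\|\sum_{i\in Q}\epsilon_ib_i\|>r$ for all nonzero $\epsilon\in\{-1,0,1\}^Q$. Given the signs outside $Q$, different sign patterns on $Q$ give values of $\bX$ more than $2r$ apart. At most one of them has $\|\bX\|\le r$. So $\eta<2^{-|Q|}$, that is, $|Q|\le m-1$. By maximality, every $b_j$ is within distance $r$ of a combination of the $b_i$, $i\in Q$, with coefficients in $\{-1,0,1\}$.

\paragraph{Step 2: large vectors} Condition on the signs of the small vectors. Kleitman's theorem shows that there are fewer than $4^m$ large vectors. By Step~1, $v+\sum_{j\text{ large}}\bz_jb_j$ is always within distance $4^mr$ of the finite set
$$
\mathcal G=\Big\{v+\sum_{i\in Q}k_ib_i:\ k_i\in\mathbb Z,\ |k_i|\le4^m\Big\}.
$$

\paragraph{Step 3: small vectors} If $r=0$, the small vectors vanish. Otherwise, group them greedily into $k$ blocks with $\sum\|b_j\|^2\in[4r^2,5r^2)$ and a remainder with $\sum\|b_j\|^2<4r^2$. The signed sum $\bY$ over a block satisfies $\E\|\bY\|^4\le3(\E\|\bY\|^2)^2$. By the Paley--Zygmund inequality, $\Pb(\|\bY\|>r)\ge3/16$. The number $N'$ of blocks with $\|\bY\|>r$ therefore stochastically dominates a Binomial$(k,3/16)$ variable.

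Multiplying each block by a fresh random sign does not change the law of $\bX$. Apply Kleitman's theorem to these fresh signs, conditionally on $\bz$. This gives
$$
\eta<\E(1+N')^{-1/2}\le\big(\E(1+N')^{-1}\big)^{1/2}\le\Big(\frac{16}{3(k+1)}\Big)^{1/2}.
$$
Hence $\sum_{j\text{ small}}\|b_j\|^2\le5r^2(k+1)\le27\cdot4^mr^2$. By Markov's inequality, the signed sum of all small vectors has norm at most $6\cdot4^mr$ with probability at least $1-\eta$.

Put $R=7\cdot4^mr$. We have shown that, with probability at least $1-2\eta$,
\begin{equation}\label{eq:near}
\|\bX\|\ge r\qquad\text{and}\qquad\|\bX-w\|\le R\ \text{ for some }w\in\mathcal G .
\end{equation}

\paragraph{Step 4: the scales of $\mathcal G$} This step is a variant of a lemma of Goemans on geometric sequences of subset sums; see~\cite{Rad}. Let $w_1$ be a nonzero point of $\mathcal G$ of least norm. Let $w_{j+1}$ be a point of least norm among those with norm at least $2\|w_j\|$, and continue as long as possible. This produces $w_1,\ldots,w_N$, with $N=0$ if $\mathcal G=\{0\}$. Every nonzero point of $\mathcal G$ has norm in some interval $[\|w_j\|,2\|w_j\|)$.

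Since $\|w_j\|>\sum_{i<j}\|w_i\|$, the $2^N$ subset sums of these points are distinct. Each has the form $\ell v+\sum_{i\in Q}k_ib_i$ with integers $0\le\ell\le N$ and $|k_i|\le N4^m$. For $N\ge1$, it follows that
$$
2^N\le(N+1)(2N4^m+1)^{m-1}\le(3N4^m)^m .
$$
Using $\log_2(3N)\le1.85\sqrt N$, we get $N\le2m^2+1.85\,m\sqrt N$. Thus $N\le7m^2$.

\paragraph{Step 5: the scales of $\bX$} Suppose that~\eqref{eq:near} holds. If $\|w\|>3R$, then $\|\bX\|\in[\frac23\|w_j\|,\frac83\|w_j\|]$ for some $j$. These ranges are covered by $2N$ intervals of ratio two. Otherwise $r\le\|\bX\|\le28\cdot4^mr$. This range is $\{0\}$ if $r=0$, and it is covered by $2m+5$ intervals of ratio two if $r>0$. The total number of intervals is at most $14m^2+2m+5\le21m^2$. \qed

\end{document}
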